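\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Tht}{\widetilde{\Theta}}
\newcommand{\Lip}{\Sigma_{\mathsf{Lip}}}

\title{Online Isotron with dynamics:\\ A $T^{3/5}$ minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
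We determine the minimax policy regret of learning a single index model online when the environment remembers the model's weights. Bhatia and Sridharan obtained regret $\Ot(\sqrt T)$ when the state is one scalar that plays no part in prediction. We let the state hold $r\ge2$ of the weights that do, and keep their quadratic penalty for moving the state.

Against an oblivious adversary, the minimax policy regret is then $\Tht(\min\{r^{1/8}\sqrt T,\,T^{3/5}\})$. The sequential Rademacher complexity remains $\Ot(\sqrt T)$, and the same game with a linear link has regret $O(\sqrt T)$. More generally, we find the rate for every penalty $L\|\cdot\|^p$ with $p\ge1$.

The lower bound places a relaxed locally correctable code in the weights, so that revising one bit of the model requires a move of nearly constant length. In high dimension it also holds for monotone links and for a single ReLU. The upper bound interpolates between coupled posterior samples. We also show that in high dimension no regularizer brings the dynamic stability bound of Bhatia and Sridharan below $T^{2/3}$, up to logarithms.
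\end{abstract}

\section{Introduction}

A deployed predictor is rarely free to change. Other systems adjust to its parameters, and each revision disturbs them. Bhatia and Sridharan~\cite{BS20} model such feedback as \emph{online learning with dynamics}. They bound the minimax policy regret by the sequential Rademacher complexity of the policy class plus the stability of a regularized empirical risk minimizer (ERM). A second bound uses mini-batching.

Their leading non-convex example is the online Isotron. The learner predicts with $\sigma(\ip{w}{\bx})$ and chooses both the weights $w$ and the Lipschitz link $\sigma$. They add a state that asks a component of the model to change slowly, and they recover the dimension-free rate $\Ot(\sqrt T)$ of the game without dynamics. In that example, however, the slow component is a separate scalar which does not enter $\ip{w}{\bx}$. The dynamics and the non-convexity never meet.

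We ask how far the $\sqrt T$ rate extends once they do. There is reason to expect that it always does. With a linear link, gradient descent has regret $O(\sqrt T)$ in every dimension, including the cost of moving all of $w$. Without dynamics, passing from linear predictors to Lipschitz links costs only logarithmic factors~\cite{RST15}. We show that these two facts do not combine.

Let $P$ project $\R^d$ onto its first $r$ coordinates, and let the state be $x_{t+1}=Pw_t$. The learner pays
\[
\big(y_t-\sigma_t(\ip{w_t}{\bx_t})\big)^2+\|x_t-Pw_t\|^2
\]
in round $t$. For large $r$, the best earlier upper bound that we know is $\Ot(T^{2/3})$, from mini-batching. We know of no earlier lower bound beyond the order $\sqrt T$. Neither exponent is correct.

\paragraph{Our contributions.}
\begin{enumerate}
\item We show that the minimax policy regret is $\Tht(\min\{r^{1/8}\sqrt T,T^{3/5}\})$ for all $2\le r\le d$. Thus the $\Ot(\sqrt T)$ rate extends exactly to states of polylogarithmic dimension. Theorems~\ref{thm:upper} and~\ref{thm:lower} give matching bounds for every penalty $L\|x_t-Pw_t\|^p$.
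\item We prove the lower bound by expressing the parity checks of a code as single index regression problems. In high dimension it applies to monotone links and to a fixed ReLU link.
\item We prove the upper bound by coupling successive posterior samples so that they make nearly the same predictions, even when they are far apart. The learner can then move between them slowly.
\item We show that the regularized ERM bound of~\cite{BS20} is at least $T^{2/3}$, up to logarithms, for every deterministic or random regularizer when $r\ge T^{2/3}$.
\end{enumerate}

\section{Related work}

\paragraph{Single index models.} Kalai and Sastry~\cite{KS09} introduced the Isotron. Rakhlin, Sridharan and Tewari~\cite{RST15} proved the $\Ot(\sqrt T)$ bound for its online version. The closest work to ours is~\cite[Section 6.1]{BS20}, which adds the scalar state. Our results show the limits of that example and do not contradict it.

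\paragraph{Memory and movement costs.} Mini-batching for policy regret appears in~\cite{ADT12}. Convex losses with Lipschitz memory admit regret $O(\sqrt T)$~\cite{AHM15}. Lazy experts algorithms~\cite{KV05,GVW10,AT18} and perturbed leaders~\cite{SN20} handle non-convex losses, at a cost polynomial in the dimension. Work on switching constraints~\cite{CYLK20,SK21,AKST23} charges every change equally, so it gives the learner no benefit from moving slowly. Xu~\cite{Xu26} reduces linear control with convex costs to learning with switching costs. He also observes that the stability bound of~\cite{BS20} can be linear on a two-policy problem. Proposition~\ref{prop:rerm} concerns a different obstruction, which applies to random regularizers too.

\paragraph{Posterior sampling and codes.} Our upper bound uses the information-theoretic analysis of posterior sampling~\cite{RV16} and its transfer to adversarial problems by minimax duality~\cite{BDKP15}. It also uses chained mutual information~\cite{AAV18,GROS24} and the Gaussian channel decomposition of~\cite{Eld20,EM22}. The code in our lower bound follows the nesting construction of Kumar and Mon~\cite{KM24}. Cohen and Yankovitz~\cite{CY24} observed that expander codes suffice for that construction. We include a short probabilistic proof of the version we need and claim no novelty for it. A connection between local decoding and classes of smooth functions appears in~\cite{BDG17}. Proposition~\ref{prop:rerm} is an overlap gap argument in the sense of~\cite{Gam21}.

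\section{Online Isotron with a weight state}

\subsection{Problem setup}

Fix integers $T\ge3$ and $1\le r\le d$, and reals $L\ge0$ and $p\ge1$. Let $\ball$ be the Euclidean unit ball of $\R^d$. Let $\Lip$ be the set of $1$-Lipschitz maps from $[-1,1]$ to itself, and let $\Sigma\subseteq\Lip$ be non-empty. Policies are pairs $\pi=(\sigma,w)\in\Pi=\Sigma\times\ball$. Instances are pairs $z=(\bx,y)\in\Z=\ball\times[-1,1]$. Write
\[
\ell(\pi,z)=\big(y-\sigma(\ip{w}{\bx})\big)^2 .
\]
In round $t=1,\dots,T$:
\begin{itemize}
\item the learner chooses $\pi_t=(\sigma_t,w_t)$ and then observes $z_t$;
\item it pays $\ell(\pi_t,z_t)$, plus $L\|x_t-Pw_t\|^p$ if $t\ge2$;
\item the state becomes $x_{t+1}=Pw_t$.
\end{itemize}
The example in~\cite{BS20} has $L=1$ and $p=2$. It also supplies a quadratic target for its scalar state coordinate, which has no counterpart here. We take covariates in $\ball$ so that the index lies in the domain of the link.

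Throughout, $c$ and $C$ are positive universal constants, and $c_p$ and $C_p$ depend only on $p$. Logarithms are natural unless marked. The symbols $\Ot$ and $\Tht$ hide factors polylogarithmic in $T$, for fixed $p$. They hide no dependence on $r$, $d$ or $L$.

\subsection{Minimax policy regret}

A fixed policy never moves the state. The value of the game is therefore
\[
\V_T(\Sigma)=\inf_{\text{learners}}\ \sup_{z_{1:T}}\ \Big\{\E[\mathsf{Cost}]-\inf_{\pi\in\Pi}\sum_{t=1}^T\ell(\pi,z_t)\Big\},
\]
where
\[
\mathsf{Cost}=\sum_{t=1}^T\ell(\pi_t,z_t)+L\sum_{t=2}^T\|P(w_t-w_{t-1})\|^p .
\]
Learners may randomize. The adversary is oblivious, as in the mini-batching bound of~\cite{BS20}. Remark~\ref{rem:adaptive} shows that an adaptive adversary forces linear regret. We use the following form of duality, proved in Appendix~\ref{app:dual}.

\begin{proposition}[Dual game]\label{prop:dual}
Let $H=r\log(2e(T+1))$. There are finite sets $\Pi_0\subseteq\Pi$ and $\Z_0\subseteq\Z$ such that $Pw$ takes at most $e^H$ values on $\Pi_0$ and the following holds. Fix any finite $\Pi_1\subseteq\Pi$. Suppose that for every law of $(\pi^*,z_{1:T})$ on $\Pi_0\times\Z_0^T$, some learner who knows this law and plays in $\Pi_1$ achieves
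\[
\E\Big[\mathsf{Cost}-\sum_t\ell(\pi^*,z_t)\Big]\le V .
\]
Then $\V_T(\Sigma)\le V+12$.
\end{proposition}

Both of our bounds are governed by the time scale
\begin{equation}\label{eq:Bstar}
B^\star=\max\Big\{1,\ \min\big\{(L^2r)^{1/(2p)},\ (L^2T)^{1/(2p+1)},\ T\big\}\Big\}.
\end{equation}

\section{Upper bound on the value}

\paragraph{Interpolated mini-batching.} Divide time into batches of length $B$. In the dual game, draw a new policy from the posterior of $\pi^*$ after each batch. Jumping to the new weights can cost order $L$. Moving to them at constant speed during the next batch costs only order $LB^{1-p}$. The difficulty is that the loss is non-convex, so the segment between two good weight vectors can consist of bad ones.

\paragraph{Coupled samples.} We choose each sample jointly with the preceding one. Their difference may be long, but it is typically almost orthogonal to every covariate in the sequence, past or future. The whole segment then makes nearly the same predictions.

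\begin{theorem}[Upper bound]\label{thm:upper}
For every $\Sigma\subseteq\Lip$ and every integer $1\le B\le T$, with $N=\lceil T/B\rceil$,
\begin{equation}\label{eq:upper}
\V_T(\Sigma)\le C\sqrt{BT}\,\log^{3/2}T+2^pLB^{1-p}\min\big\{N-1,\ C\sqrt{Nr\log T}\big\}.
\end{equation}
In particular, $\V_T(\Sigma)\le C_p\sqrt{B^\star T}\,\log^{3/2}T$.
\end{theorem}

Appendix~\ref{app:upper} contains the proof. For $L=1$, $p=2$ and large $r$, the two terms are $\sqrt{BT}$ and $T/B^2$, up to logarithms. They balance at $B=T^{1/5}$. Ordinary mini-batching has $T/B$ as its second term, which gives $T^{2/3}$. Like the bounds of~\cite{BS20}, ours is an existence result and makes no claim about computation.

\section{Lower bounds on the value}

The next theorem shows that Theorem~\ref{thm:upper} is tight, up to logarithms, in all parameters.

\begin{theorem}[Lower bound]\label{thm:lower}
For all $2\le r\le d$, $L\ge0$, $p\ge1$ and $T\ge3$,
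\[
\V_T(\Lip)\ge c_p\,\frac{\sqrt{B^\star T}}{\log^{2p+5}T}.
\]
\end{theorem}

\paragraph{Proof sketch.} We ignore logarithms and take $L=1$, $p=2$. A unit vector can store $n$ bits in coordinates of size $n^{-1/2}$. The adversary can reward a chosen value of one bit by $\gamma=n^{-1/2}$ per round. If the bits were unrelated, the learner could flip that bit at cost $1/n$ and collect the reward.

We therefore mix in examples that test parities. A zigzag link can compute the parity of a few coordinates, and we add calibration examples so that no other link does better. The parities come from a code with a local guarantee: two words that pass most checks associated with bit $i$, but disagree on that bit, differ in nearly a constant fraction of all coordinates. Collecting the reward now requires a move of nearly constant length.

Over $B$ rounds such a move costs at least $1/B$, while the reward is $\gamma B$. When $B=n^{1/4}$, reacting to a fresh random bit does not pay. The comparator, on the other hand, can match order $n$ bits in hindsight. With $T=nB$, the regret is $n\gamma B=T^{3/5}$. The full proof is in Appendix~\ref{app:lower}.

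\medskip
The same instance limits the general bound of~\cite[Theorem 1]{BS20}. Given distributions $\cP_1,\dots,\cP_T$ on $\Z$ and a regularizer $\Psi:\Pi\to[0,\infty)$, that theorem considers
\begin{equation}\label{eq:rerm}
\pi_t\in\arg\min_{\pi\in\Pi}\ \sum_{s\le t}\E_{z\sim\cP_s}\ell(\pi,z)+\Psi(\pi).
\end{equation}
Here the regularization parameter is absorbed into $\Psi$. We assume that the minimizers exist and that $\pi_t$ is determined by $\Psi$ and $\cP_{1:t}$. The bound in~\cite{BS20} is at least the worst-case movement cost of this sequence plus $\sup\Psi$. Several applications there use a random regularizer, so we allow one.

\begin{proposition}[Regularized ERM]\label{prop:rerm}
Let $\Sigma=\Lip$, let $r\ge T^{2/3}$, and let $T$ exceed a universal constant. For every possibly random $\Psi$, there is a deterministic sequence $\cP_{1:T}$ for which~\eqref{eq:rerm} satisfies
\[
\E\Big[\sum_{t=2}^T\|P(w_t-w_{t-1})\|^p+\sup_\pi\Psi(\pi)\Big]\ge c_p\,\frac{T^{2/3}}{\log^{2p+5}T}.
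\]
\end{proposition}

For $L=1$ and every $p>1$, this is polynomially larger than the value. A regularized ERM stays near codewords and must jump between them. The strategy of Theorem~\ref{thm:upper} passes through the region in between.

\section{Examples}

\subsection{Quadratic state cost}

Setting $L=1$ and $p=2$ in the two theorems answers the question in the introduction.

\begin{corollary}\label{cor:quad}
For $L=1$, $p=2$ and $2\le r\le d$,
\[
\V_T(\Lip)=\Tht\big(\min\{r^{1/8}\sqrt T,\ T^{3/5}\}\big).
\]
\end{corollary}

The counterfactual losses do not depend on $r$, and their sequential Rademacher complexity is $\Ot(\sqrt T)$~\cite{RST15}. If the link is fixed to the identity, the loss is convex. Gradient descent with step size $T^{-1/2}$ then has regret $O(\sqrt T)$~\cite{Zin03} and moves $O(T^{-1/2})$ per round. So Lipschitz links, which cost only logarithms in classical online learning, cost a factor of $T^{1/10}$ under these dynamics.

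\subsection{Lipschitz state cost}

\begin{corollary}\label{cor:lip}
For $L\ge1$, $p=1$ and $2\le r\le d$,
\[
\V_T(\Lip)=\Tht\big(\min\{r^{1/4}\sqrt{LT},\ L^{1/3}T^{2/3},\ T\}\big).
\]
\end{corollary}

The lower bound instance in~\cite[Theorem 2]{BS20} has linear losses, and it reaches the mini-batching rate $T^{2/3}$ only when $L$ is of order $T^{1/3}$. Here that rate is optimal already at $L=1$.

\subsection{Monotone links and a single ReLU}

The zigzag link in the proof sketch is not essential.

\begin{corollary}\label{cor:relu}
Let $\Sigma$ be either the set of non-decreasing members of $\Lip$ or the single link $v\mapsto\max\{0,v\}$. For $L=1$, $\sqrt T\le r\le d$ and $T\ge C_p$,
\[
\V_T(\Sigma)=\Tht\big(\min\{r^{1/(4p)}\sqrt T,\ T^{(p+1)/(2p+1)}\}\big).
\]
\end{corollary}

In particular, one high-dimensional ReLU with square loss and squared movement cost has minimax policy regret $\Tht(T^{3/5})$. Appendix~\ref{app:examples} gives the details. We do not determine the rate for these two link classes when $r<\sqrt T$.

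\appendix

\section{Proof of Proposition~\ref{prop:dual}}\label{app:dual}

For any two policies and any instance,
\begin{equation}\label{eq:losslip}
|\ell(\pi,z)-\ell(\pi',z)|\le4\big(\|\sigma-\sigma'\|_\infty+|\ip{w-w'}{\bx}|\big).
\end{equation}
Let $\Sigma_0\subseteq\Sigma$ be a finite $1/T$-net in the supremum norm. Let $\mathcal W_0$ consist of the vectors in $\ball$ whose first $r$ coordinates are multiples of $1/(T\sqrt r)$ and whose other coordinates are multiples of $1/(T\sqrt d)$. Rounding toward zero moves any $w\in\ball$ to $\mathcal W_0$ by at most $\sqrt2/T$. By~\eqref{eq:losslip}, restricting the comparator to $\Pi_0=\Sigma_0\times\mathcal W_0$ changes the regret by at most $10$.

After rescaling, each point of $P\mathcal W_0$ is an integer vector in $\R^r$ of $\ell_1$-norm at most $Tr$. There are at most $2^r\binom{Tr+r}{r}\le e^H$ such vectors.

The loss is Lipschitz in $z$, uniformly in $\pi$. Choose a finite $\Z_0$ such that rounding an instance to $\Z_0$ changes every loss by at most $1/T$. Running the learner on rounded instances costs at most $2$.

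We now have a finite zero-sum game. The learner chooses a map from histories in $\Z_0$ to $\Pi_1$, and the adversary chooses $(\pi^*,z_{1:T})$. Every randomized learner is a mixture of these maps. The minimax theorem completes the proof.\qed

\section{Proof of the upper bound}\label{app:upper}

Fix a law of $(\pi^*,z_{1:T})$ on $\Pi_0\times\Z_0^T$, and write $\pi^*=(\sigma^*,w^*)$. Let $Z_1,\dots,Z_N$ be the batches of instances. Only the last can have length less than $B$.

\begin{lemma}[Coupled posterior samples]\label{lem:couple}
One can generate policies $\pi^{(j)}=(\sigma^{(j)},w^{(j)})\in\Pi_0$ for $j=0,\dots,N$, with $\pi^{(j)}$ using only $Z_{1:j}$ and private randomness, such that:
\begin{enumerate}
\item[(a)] the law of $\pi^{(j)}$ given $z_{1:T}$ is the law of $\pi^*$ given $Z_{1:j}$;
\item[(b)] $\E\sum_{j=1}^ND_j\le C\sqrt N\log^{3/2}T$, where
\[
D_j=\|\sigma^{(j)}-\sigma^{(j-1)}\|_\infty+\max_{t\le T}|\ip{w^{(j)}-w^{(j-1)}}{\bx_t}|;
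\]
\item[(c)] the expected number of $j$ with $Pw^{(j)}\ne Pw^{(j-1)}$ is at most $C\sqrt{Nr\log T}$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $w^{(-1)}=w^{(0)}$ and $D_0=0$. In the $m$-th round of batch $j$, play the link $\sigma^{(j-1)}$ and the weights
\[
w^{(j-2)}+\frac mB\big(w^{(j-1)}-w^{(j-2)}\big).
\]
These policies lie in a finite set $\Pi_1$ that does not depend on the law.

Let $t$ belong to batch $j$. Since $z_t$ is determined by $Z_{1:j}$, part (a) gives $\E\ell(\pi^{(j)},z_t)=\E\ell(\pi^*,z_t)$. By~\eqref{eq:losslip},
\[
\ell(\pi_t,z_t)-\ell(\pi^{(j)},z_t)\le4(D_{j-1}+D_j).
\]
The expected prediction regret is therefore at most $8B\,\E\sum_jD_j\le C\sqrt{BT}\log^{3/2}T$.

Each step in batch $j$, including the first, has length at most $2/B$. So the batch incurs movement cost at most $2^pLB^{1-p}$. It incurs none unless $Pw^{(j-1)}\ne Pw^{(j-2)}$. Part (c) and Proposition~\ref{prop:dual} now give~\eqref{eq:upper}.

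Finally, take $B=\lceil B^\star\rceil$. If $B=T$, the second term in~\eqref{eq:upper} vanishes. Otherwise $B^{2p}\ge L^2r$ or $B^{2p+1}\ge L^2T$. In the first case, $LB^{1-p}\sqrt{Nr}\le\sqrt{2BT}$. In the second, $LB^{1-p}(N-1)\le\sqrt{BT}$.\qed

\subsection{Proof of Lemma~\ref{lem:couple}}

\paragraph{Descriptions at several scales.} Let $K=\lceil\log_2T\rceil$. The standard covering bound for Lipschitz functions gives, for each $k\le K$, a cover of $\Lip$ by $\exp(C2^k)$ balls of radius $2^{-k}$ in the supremum norm. Let $[\sigma]_k$ be a center within $2^{-k}$ of $\sigma$. Let $g_1,\dots,g_K$ be independent standard Gaussian vectors in $\R^d$, independent of everything else. Define
\[
Y_k=\big(w^*+2^{-k}g_k,\ \ [\sigma^*]_k,\ \ \ind[4^k\ge H]\,Pw^*\big)\quad(k\le K),\qquad Y_{K+1}=\pi^* .
\]
The first component has mutual information at most $4^k/2$ with $\pi^*$. Indeed, this bounds the relative entropy of $N(w,4^{-k}I)$ from $N(0,4^{-k}I)$ for every $w\in\ball$. The other two components have entropies at most $C2^k$ and $4^k$. Hence
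\begin{equation}\label{eq:info}
I(Y_k;\pi^*)\le C4^k\qquad(k\le K).
\end{equation}

\paragraph{The coupling.} Let $\mu_j$ be the law of $Y=(Y_1,\dots,Y_{K+1})$ given $Z_{1:j}$. Couple $\mu_{j-1}$ and $\mu_j$ one coordinate at a time. While all earlier coordinates agree, use a maximal coupling of the two conditional laws of the next coordinate. After the first disagreement, continue independently.

Draw $Y^{(0)}\sim\mu_0$. After observing $Z_j$, draw $Y^{(j)}$ from this coupling, conditionally on its first member being $Y^{(j-1)}$. By induction, given $z_{1:T}$, the pair $(Y^{(j-1)},Y^{(j)})$ has the law of the coupling. In particular, $Y^{(j)}$ has law $\mu_j$. Taking $\pi^{(j)}=Y^{(j)}_{K+1}$ proves (a).

\paragraph{Counting disagreements.} Let $k_j$ be the first coordinate at which $Y^{(j-1)}$ and $Y^{(j)}$ differ. Put $k_j=K+1$ if the first $K$ coordinates agree. On the event that the first $k-1$ coordinates agree, the sub-probability law of their common value is dominated by the corresponding marginal of $\mu_j$. Thus, for $k\le K$,
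\begin{align*}
\Pr[k_j=k]&\le\E\,\mathrm{TV}\big(\mathrm{Law}(Y_k\mid Y_{<k},Z_{1:j}),\ \mathrm{Law}(Y_k\mid Y_{<k},Z_{1:j-1})\big)\\
&\le\sqrt{\tfrac12I(Y_k;Z_j\mid Y_{<k},Z_{1:j-1})},
\end{align*}
by the inequalities of Pinsker and Jensen. By the chain rule, these informations sum over $j$ to $I(Y_k;Z_{1:N}\mid Y_{<k})$. This is at most $I(Y_k;\pi^*)$, because $Y_k$ is independent of $(Z_{1:N},Y_{<k})$ given $\pi^*$. Cauchy--Schwarz and~\eqref{eq:info} give
\begin{equation}\label{eq:count}
\sum_{j=1}^N\Pr[k_j=k]\le C2^k\sqrt N\qquad(k\le K).
\end{equation}

\paragraph{Proof of (b).} Write the first component of $Y_k^{(j)}$ as $w^{(j)}+2^{-k}g_k^{(j)}$. Given $z_{1:T}$, each $g_k^{(j)}$ is standard Gaussian, since this is true of $g_k$ under $\mu_j$. Let $\Lambda=\sqrt{8\log T}$. By a union bound, with probability at least $1-4/T$,
\[
|\ip{g_k^{(j)}}{\bx_t}|\le\Lambda\qquad\text{for all }j,k,t.
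\]
On this event, if $k_j\ge2$, agreement at coordinate $k_j-1$ gives
\[
D_j\le2(\Lambda+1)2^{-(k_j-1)}\le8\Lambda2^{-k_j}.
\]
The last bound also holds if $k_j=1$, because $D_j\le4$ always. Using~\eqref{eq:count},
\[
\E\sum_jD_j\le8\Lambda\big(CK\sqrt N+N2^{-K-1}\big)+\frac{16N}{T}\le C\sqrt N\log^{3/2}T .
\]

\paragraph{Proof of (c).} Let $k^*$ be the least $k\ge1$ with $4^k\ge H$, so that $2^{k^*}\le2\sqrt H$. If $k^*\le K$, a change in $Pw^{(j)}$ forces $k_j\le k^*$. Summing~\eqref{eq:count} over $k\le k^*$ gives $C\sqrt{NH}$. If $k^*>K$, then $H>T^2\ge N$, and the trivial bound $N$ suffices.\qed

\section{Proofs of the lower bounds}\label{app:lower}

We identify $\mathbb F_2^n$ with $\{0,1\}^n$. We write $|u|$ for Hamming weight and $\be_j$ for the standard basis vectors.

\subsection{The code}

\begin{lemma}\label{lem:code}
Let $n=2^l$ with $l\ge0$, and put $\kappa=1/(16(l+1))$. There are an even integer $2\le q\le C\log^2(2n)$ and a linear code $\mathcal C\subseteq\mathbb F_2^n$ of dimension at least $n/2$. There are also distributions $\cD_1,\dots,\cD_n$ on vectors $a\in\mathbb Z_{\ge0}^n$ with $\|a\|_1=q$, such that for every $i$:
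\begin{enumerate}
\item[(i)] $\ip{a}{\bc}$ is even for all $\bc\in\mathcal C$ and all $a$ in the support of $\cD_i$;
\item[(ii)] if $u_i=1$ and $|u|\le n/q$, then $\Pr_{a\sim\cD_i}[\ip{a}{u}\text{ is odd}]\ge\kappa$;
\item[(iii)] the conclusion of (ii) also holds whenever $n/(2q)\le|u|\le n/q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q\ge2$ be the least power of two with $q\ge2l(8\log(eq)+1)$. Then $q\le C(l+1)^2$. If $n<q$, take $\mathcal C=\mathbb F_2^n$ and let $\cD_i$ be concentrated on $q\be_i$. Conditions (ii) and (iii) are then vacuous.

Suppose $n\ge q$, and put $\alpha=\lfloor8\log(eq)\rfloor+1$. For each dyadic interval $Q\subseteq[n]$ with $|Q|\ge q$, draw $m_Q=\alpha|Q|/q$ independent checks. Each check is a sum of $q$ basis vectors drawn independently and uniformly from $Q$.

Fix a binary pattern on $Q$ of density $\mu\in[1/(2q),1/q]$. A check has odd inner product with it with probability
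\[
\tfrac12\big(1-(1-2\mu)^q\big)\ge\tfrac12(1-1/e)\ge\tfrac5{16}.
\]
By Hoeffding's inequality, the fraction of odd checks is below $1/16$ with probability at most $\exp(-m_Q/8)$. There are at most $(eq)^{|Q|/q}<\exp(m_Q/8)$ such patterns. We can therefore fix checks for each $Q$ so that every such pattern violates at least a $1/16$ fraction of them.

Let $\mathcal C$ consist of the words satisfying all checks. There are at most $l$ interval lengths, and hence at most $l\alpha n/q\le n/2$ checks. To sample from $\cD_i$, choose uniformly one of these intervals containing $i$, and then one of its checks. Condition (i) is immediate, and (iii) follows from $Q=[n]$.

For (ii), take the shortest of these intervals that contains $i$ and on which $u$ has density at most $1/q$. If its length is $q$, the density equals $1/q$. Otherwise, its half containing $i$ has density above $1/q$, so its own density exceeds $1/(2q)$. In either case $u$ violates a $1/16$ fraction of its checks.
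\end{proof}

Fix a set $I\subseteq[n]$ of size $k=\lceil n/2\rceil$ such that every assignment of bits on $I$ extends to a codeword.

\subsection{From the code to regression problems}

\begin{lemma}\label{lem:gadget}
Let $\Sigma=\Lip$, and let $n<r$ be a power of two. There are policies $(\pi_\bc)_{\bc\in\mathcal C}$, a number $R_0$, and parameters
\[
\gamma_n\ge c\,n^{-1/2}\log^{-5}(2n),\qquad \rho\ge c\log^{-2}(2n),
\]
with the following property. For each $0<\gamma\le\gamma_n$, there are distributions $\cP_{i,b}$ on $\Z$, for $i\in[n]$ and $b\in\{0,1\}$. Put
\[
X_{i,b}(\pi)=\E_{z\sim\cP_{i,b}}\ell(\pi,z)-R_0,\qquad G_{i,b}=\{\pi:X_{i,b}(\pi)<\gamma\}.
\]
Then:
\begin{enumerate}
\item[(a)] $X_{i,b}(\pi)\ge0$ for every $\pi\in\Pi$;
\item[(b)] $X_{i,b}(\pi_\bc)=\gamma\,\ind[\bc_i\ne b]$;
\item[(c)] if $\pi\in G_{i,0}$ and $\pi'\in G_{i,1}$, then $\|P(w-w')\|\ge\rho$;
\item[(d)] for any $i,i'$, a finite sequence in $G_{i',0}$ that starts in $G_{i,0}$ and ends in $G_{i,1}$ has two consecutive members with $\|P(w-w')\|\ge\rho$.
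\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau(u)=\operatorname{dist}(u,2\mathbb Z)$. This function is even, subadditive and $1$-Lipschitz, and $\tau(2u)=2\operatorname{dist}(u,\mathbb Z)$. Its derivative is the square wave $\chi(u)=(-1)^{\lfloor u\rfloor}$. Set
\[
M=\lceil16q\sqrt n\rceil,\qquad h=\frac1{2M},\qquad W=\frac8{\sqrt{65}},\qquad \eta=\frac{Wh}2\le\frac1{128}.
\]
Write $\omega$ for the first coordinate of $w$, and $\bar w\in\R^n$ for the next $n$ coordinates. Put $A=|\omega|/W$. When $\omega\ne0$, define
\[
\xi=\tfrac12\mathbf 1+4\sqrt n\,\bar w/\omega .
\]

\paragraph{Tests.} Let $\nu_M$ give mass $1/(2M)$ to each integer with $|m|<M$, and mass $1/(4M)$ to each of $\pm M$. For Lipschitz $F$,
\begin{equation}\label{eq:parts}
\E_{m\sim\nu_M}(-1)^mF(m)=\frac1{4M}\sum_{m=-M}^{M-1}(-1)^m\big(F(m)-F(m+1)\big)=-\frac1{4M}\int_{-M}^M\chi F' .
\end{equation}
Let $a\in\mathbb Z_{\ge0}^n$ with $\|a\|_1\le q$, and let $b\in\{0,1\}$. The \emph{test} $(a,b)$ draws $m\sim\nu_M$ and outputs
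\[
\bx=\big(h(m+\tfrac12\|a\|_1-b),\ 4\sqrt n\,h\,a,\ 0\big),\qquad y=(-1)^m .
\]
We have $\|\bx\|\le h(M+q)+1/8<1$. When $\omega\ne0$,
\[
\ip{w}{\bx}=\omega h(m+s),\qquad s=\ip{a}{\xi}-b .
\]
If $|\omega|\ge1/2$, then $|s|\le q+8q\sqrt n\le M$. The \emph{calibration test} draws $m\sim\nu_{2M}$ and outputs $\bx=(hm,0,0)$ and $y=(-1)^m$.

Let $0<\lambda\le\kappa/(400q)$. With probability $\lambda$, the distribution $\cP_{i,b}$ uses the \emph{signal test} $(\be_i,b)$. Otherwise it uses a \emph{structure test}. This is the calibration test with probability $3/4$, and each of the following with probability $1/16$:
\begin{enumerate}
\item $(2\be_j,0)$, with $j$ uniform in $[n]$;
\item $(2\be_i,0)$;
\item $(a,0)$, with $a\sim\cD_i$;
\item $(2\be_j,0)$, where $a\sim\cD_i$ and then $j$ is drawn with probability $a_j/q$.
\end{enumerate}
Take $R_0=(1-\eta)^2$, $\gamma=4\eta\lambda$ and $\rho=1/(72q)$. The largest allowed value of $\gamma$ is $\gamma_n=W\kappa/(400qM)$. Both parameters have the stated sizes.

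\paragraph{Comparators.} Let $\pi_\bc=(\sigma^\circ,w_\bc)$, where
\[
\sigma^\circ(v)=\eta\big(1-2\tau(v/(Wh))\big),\qquad w_\bc=W\Big(1,\ \frac{\bc-\frac12\mathbf 1}{4\sqrt n},\ 0\Big).
\]
The link is $1$-Lipschitz, $\|w_\bc\|=1$, and $\xi=\bc$. On a test with shift $s$, this policy predicts $\eta(-1)^sy$. Its loss is $R_0$ for even $s$ and $R_0+4\eta$ for odd $s$. Every structure test has even shift, counting calibration as shift $0$. This proves (b).

\paragraph{Scores of an arbitrary policy.} For a fixed test, define the score
\[
\psi=\tfrac12\big(1-\E[y\,\sigma(\ip{w}{\bx})]/\eta\big).
\]
Since $y^2=1$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\,\ell(\pi,z)\ge\big(1-\E[y\,\sigma(\ip{w}{\bx})]\big)^2=R_0+4\eta\,\varphi(\psi),\qquad \varphi(\psi)=(1-\eta)\psi+\eta\psi^2 .
\end{equation}
By~\eqref{eq:parts}, every test has $\psi\ge(1-A)/2$. If $A<2/3$, it follows that $X_{i,b}(\pi)\ge4\eta(1-\eta)/6\ge\gamma$. We may therefore assume $A\ge2/3$, which implies $|\omega|\ge1/2$.

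For $|u|\le2M$, put
\[
g(u)=-\frac1{Wh}\,\frac{d}{du}\sigma(\omega hu),\qquad \Delta=\frac1{4M}\int_{-2M}^{2M}|A\chi-g| .
\]
As $|g|\le A$ almost everywhere, we have $|A\chi-g|=A-\chi g$. So~\eqref{eq:parts} shows that the calibration score is $(1-A+\Delta)/2$. For any other test,
\[
1-2\psi=\frac1{2M}\int_{-M}^M\chi(u)\,g(u+s)\,du .
\]
Replacing $g$ by $A\chi$ changes the right side by at most $2\Delta$, since $|s|\le M$. The average of $\chi(u)\chi(u+s)$ over a period is $1-2\tau(s)$. Hence
\begin{equation}\label{eq:score}
\Big|\psi-\frac{1-A}2-A\tau(s)\Big|\le\Delta .
\end{equation}

\paragraph{Structure tests.} For $v\in\R^n$, define
\[
U(v)=\frac1n\sum_j\tau(2v_j),\qquad
\cE_i(v)=U(v)+\tau(2v_i)+\E_{a\sim\cD_i}\Big[\tau(\ip{a}{v})+\frac1q\sum_ja_j\tau(2v_j)\Big].
\]
Let $S$ be the mean score of a structure test. The calibration formula and~\eqref{eq:score} give
\[
S\ge\frac{1-A}2+\frac\Delta8+\frac A{16}\,\cE_i(\xi).
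\]
The first term is negative when $A>1$, but the norm constraint compensates for it. Put $\vartheta=8\|\bar w\|/|\omega|$. Since $\|w\|\le1$, we have $\vartheta^2\le65A^{-2}-64$. Also $\tau(2\xi_j)\ge1-2|\xi_j-\frac12|$. Cauchy--Schwarz gives
\[
U(\xi)\ge1-\vartheta\ge\tfrac12(1-\vartheta^2)\ge\tfrac{65}2(1-A^{-2}).
\]
Consequently, for every $A\ge2/3$,
\begin{equation}\label{eq:norm}
A\,\cE_i(\xi)\ge A\,U(\xi)\ge32\max\{A-1,0\}.
\end{equation}
Applying this to half of the last term in the bound on $S$, we obtain
\begin{equation}\label{eq:S}
S\ge\frac{|1-A|}2+\frac\Delta8+\frac{\cE_i(\xi)}{48}.
\end{equation}

\paragraph{The signal test.} For a vector $v$, let $\hat v$ be a nearest integer vector. Put $\iota=\tau(\hat\xi_i-b)\in\{0,1\}$. Note that $|\xi_i-\hat\xi_i|\le\cE_i(\xi)/2$. By~\eqref{eq:score} and~\eqref{eq:S}, the signal score satisfies
\[
|\psi-\iota|\le\Delta+\tfrac12|1-A|+\tfrac12\cE_i(\xi)\le24S .
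\]
The function $\varphi$ is convex, with $\varphi(\iota)=\iota$ and $|\varphi'(\iota)|\le2$. Thus $\varphi(\psi)\ge\iota-48S$ for the signal test. For the structure tests we use $\varphi(\psi)\ge(1-\eta)\psi$. Then~\eqref{eq:jensen} gives
\begin{equation}\label{eq:key}
\frac{X_{i,b}(\pi)}{4\eta}\ge(1-\lambda)(1-\eta)S+\lambda(\iota-48S)\ge\lambda\iota+\frac S2\ge\lambda\iota+\frac{\cE_i(\xi)}{96}.
\end{equation}
This proves (a). It also shows that every $\pi\in G_{i,b}$ satisfies
\begin{equation}\label{eq:good}
|\omega|\ge\tfrac12,\qquad \hat\xi_i\equiv b\pmod 2,\qquad \cE_i(\xi)<\frac\kappa{4q}.
\end{equation}

\paragraph{Separation.} We use two elementary estimates. First, for every $v$,
\begin{equation}\label{eq:round}
\Pr_{a\sim\cD_i}[\ip{a}{\hat v}\text{ is odd}]\le\E_a\Big[\tau(\ip{a}{v})+\sum_ja_j|v_j-\hat v_j|\Big]\le\frac q2\,\cE_i(v).
\end{equation}
Second, if $|\omega|,|\omega'|\ge1/2$, then
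\begin{equation}\label{eq:dist}
\|\xi-\xi'\|\le4\sqrt n\,\big(2\|\bar w-\bar w'\|+4|\omega-\omega'|\big)\le18\sqrt n\,\|P(w-w')\|.
\end{equation}
Here we used $n+1\le r$.

For (c), put $v=\xi-\xi'$. By~\eqref{eq:good}, the coordinates $\xi_i$ and $\xi_i'$ are within $1/8$ of integers of opposite parity. So $\hat v_i$ is odd. Subadditivity gives $\cE_i(v)<\kappa/(2q)$. By~\eqref{eq:round} and Lemma~\ref{lem:code}(ii), the vector $\hat v$ has more than $n/q$ odd coordinates. At each of them $|v_j|\ge1/2$. Now~\eqref{eq:dist} gives $\|P(w-w')\|\ge1/(36\sqrt q)\ge\rho$.

For (d), let $\xi^0,\xi^1,\dots$ correspond to the sequence, and put $v^t=\xi^t-\xi^0$. Let $N_t$ count the odd coordinates of $\hat v^t$. We have $\cE_{i'}(v^t)<\kappa/(2q)$ for all $t$. Thus~\eqref{eq:round} and Lemma~\ref{lem:code}(iii) imply $N_t\notin[n/(2q),n/q]$.

Initially $N_0=0$, and the proof of (c) shows that the final count exceeds $n/q$. Hence $\|\hat v^t-\hat v^{t-1}\|_1>n/(2q)$ for some $t$. Each rounding error satisfies $\|v^t-\hat v^t\|_1=nU(v^t)/2\le n/(64q)$. It follows that $\|\xi^t-\xi^{t-1}\|_1\ge n/(4q)$. Cauchy--Schwarz and~\eqref{eq:dist} give a step of length at least $1/(72q)=\rho$.
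\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Parameters.} Let $B=\lfloor B^\star\rfloor$. Let $n$ be the largest power of two not exceeding $\min\{r-1,T/B\}$, so that $2n\ge\min\{r,T/B\}$. If $B=1$, take $\gamma=\gamma_n$. Otherwise take
\[
\gamma=\min\big\{\gamma_n,\ L\big(\rho/(2B)\big)^p\big\}.
\]
When $B\ge2$, definition~\eqref{eq:Bstar} gives $B^{2p}\le L^2\min\{r,T/B\}\le2L^2n$. In both cases, therefore,
\begin{equation}\label{eq:gamma}
\gamma\sqrt k\ge c_p\log^{-(2p+5)}T .
\end{equation}

\paragraph{The adversary.} Put $J=\lfloor T/(kB)\rfloor\ge T/(2kB)$. Assign $J$ blocks of $B$ rounds to each $i\in I$. For every block, draw an independent fair bit $b$, and draw the block's instances independently from $\cP_{i,b}$.

Let $\bc$ be a codeword whose bit at each $i\in I$ is a majority of the $J$ bits assigned to $i$. Fill any remaining rounds, at the end, with draws from $\cP_{i_0,\bc_{i_0}}$ for a fixed $i_0\in I$. This random sequence does not depend on the learner.

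\paragraph{The learner's cost.} Given the bits and the past, $z_t$ is independent of $\pi_t$. In expectation we may thus replace $\ell(\pi_t,z_t)$ by $R_0+X_{i,b}(\pi_t)$. All these excess terms are non-negative by Lemma~\ref{lem:gadget}(a).

Consider a block assigned to $i$, and let $w$ be its first weight vector. This vector is independent of the block's bit. By Lemma~\ref{lem:gadget}(c), at least one of $G_{i,0}$ and $G_{i,1}$ has all its projected weights at distance at least $\rho/2$ from $Pw$. With probability at least $1/2$, the drawn bit $b$ selects such a set.

On that event there are two cases. If the learner never enters $G_{i,b}$ during the block, its excess terms sum to at least $\gamma B$. If it does enter, then $B\ge2$ and it moves at least $\rho/2$ in at most $B$ steps within the block. By convexity, this costs at least $L(\rho/2)^pB^{1-p}\ge\gamma B$. Summing over the blocks,
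\[
\E[\mathsf{Cost}]\ge R_0T+\tfrac12kJ\gamma B .
\]

\paragraph{The comparator's cost.} Let $S_J$ be a sum of $J$ independent signs. The expected number of minority bits for each $i$ is $(J-\E|S_J|)/2$. Khintchine's inequality gives $\E|S_J|\ge\sqrt{J/2}$. By Lemma~\ref{lem:gadget}(b), the expected loss of $\pi_\bc$ is at most $R_0T+\frac12k\gamma B(J-\sqrt{J/2})$. Hence
\[
\V_T(\Lip)\ge\tfrac12k\gamma B\sqrt{J/2}\ge\tfrac14\gamma\sqrt{kBT}.
\]
Together with~\eqref{eq:gamma} and $B\ge B^\star/2$, this proves the theorem.\qed

\begin{remark}[Adaptive adversaries]\label{rem:adaptive}
Let $L>0$ and $r\ge2$. Apply Lemma~\ref{lem:gadget} with $n=1$ and $\gamma=\min\{\gamma_1,L(\rho/2)^p\}$. An adversary who sees $w_{t-1}$ can draw $z_t$ from $\cP_{1,b}$, with $b$ chosen so that $G_{1,b}$ is at projected distance at least $\rho/2$ from $w_{t-1}$. The learner then has expected excess cost at least $\gamma$ in every round after the first. The two comparators have average excess $\gamma/2$ per round. The expected regret is therefore at least $\gamma(T/2-1)$.
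\end{remark}

\subsection{Proof of Proposition~\ref{prop:rerm}}

Let $n$ be the largest power of two not exceeding $T^{2/3}/2$. Take $\gamma=\gamma_n$ and $B=\lfloor T/(2k)\rfloor$, and fix $i_0\in I$. Use $\cP_{i_0,0}$ for the first $T_0=T-(k-1)B\ge T/2$ rounds. Then, for each $i\in I\setminus\{i_0\}$, use $\cP_{i,b_i}$ for a block of $B$ rounds, where the $b_i$ are independent fair bits. Write $X_t$ for the excess risk in round $t$. Some codeword $\bc$ has $X_t(\pi_\bc)=0$ for all $t$.

Fix $\Psi$, and suppose first that $\Gamma=\sup\Psi<(k-1)\gamma B/4$. Comparing~\eqref{eq:rerm} with $\pi_\bc$ gives
\[
T_0X_{i_0,0}(\pi_t)\le\Gamma<\gamma T_0\qquad(t\ge T_0).
\]
All these $\pi_t$ therefore lie in $G_{i_0,0}$. The be-the-leader inequality~\cite[Lemma 1]{BS20} states that
\[
\sum_tX_t(\pi_t)\le\sum_tX_t(\pi)+\Psi(\pi)-\Psi(\pi_1)\qquad\text{for every }\pi .
\]
Taking $\pi=\pi_\bc$ gives $\sum_tX_t(\pi_t)\le\Gamma$. So there are fewer than $(k-1)/4$ blocks in which the sequence never enters $G_{i,b_i}$.

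Partition $G_{i_0,0}$ into components by joining policies at projected distance less than $\rho$. By Lemma~\ref{lem:gadget}(d), no component meets both $G_{i,0}$ and $G_{i,1}$. The policy just before block $i$ is independent of $b_i$. With probability at least $1/2$, its component misses $G_{i,b_i}$. In that case, entering $G_{i,b_i}$ requires a step of length at least $\rho$. The expected number of such steps is thus at least $(k-1)/2-(k-1)/4$.

Whether or not our assumption on $\Gamma$ holds, we conclude that
\[
\E_b\sum_t\|P(w_t-w_{t-1})\|^p+\Gamma\ge\frac{k-1}4\min\{\rho^p,\gamma B\}\ge c_p\,\frac{T^{2/3}}{\log^{2p+5}T}.
\]
Average over $\Psi$, and then fix a choice of bits that attains at least the average.\qed

\section{Details of the examples}\label{app:examples}

Corollaries~\ref{cor:quad} and~\ref{cor:lip} follow by substituting into~\eqref{eq:Bstar}. The upper bound in Corollary~\ref{cor:relu} is Theorem~\ref{thm:upper}.

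For its lower bound, we establish parts (a) and (c) of Lemma~\ref{lem:gadget} for each link class, with $\gamma_n$ reduced by at most a factor $O(q)$. We replace (b) by
\begin{equation}\label{eq:bprime}
X_{i,b}(\pi_\bc)\le\gamma\,\ind[\bc_i\ne b]+1/n .
\end{equation}
The proof of Theorem~\ref{thm:lower} then gives
\[
\V_T(\Sigma)\ge c_p\frac{\sqrt{B^\star T}}{\log^{2p+7}T}-\frac Tn .
\]
For $L=1$ and $r\ge\sqrt T$, we have $n\ge\sqrt T/2$ and $B^\star\ge T^{1/(4p)}$. The subtracted term is at most half of the first once $T\ge C_p$, which proves the corollary.

\subsection{Monotone links}

Replace each label $y$ by $y'=(y+W\bx(1))/2\in[-1,1]$, where $\bx(1)$ is the first coordinate of $\bx$. If $\sigma$ is non-decreasing and $1$-Lipschitz, then $\tilde\sigma(v)=2\sigma(v)-v$ is $1$-Lipschitz. Moreover,
\[
2\big(y'-\sigma(\ip{w}{\bx})\big)=y-\tilde\sigma(\ip{w}{\bx})+\big[W\bx(1)-\ip{w}{\bx}\big].
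\]
Within a test, the bracket is affine in $m$. By~\eqref{eq:parts}, its product with $y$ has mean zero. Multiplying by $y$ and applying Jensen's inequality gives
\[
4\,\E\big(y'-\sigma(\ip{w}{\bx})\big)^2\ge\big(1-\E[y\,\tilde\sigma(\ip{w}{\bx})]\big)^2 .
\]
This replaces~\eqref{eq:jensen}. The proofs of (a) and (c) used only that inequality and the Lipschitz constant of the link. They therefore apply with $R_0$ and $\gamma$ divided by $4$.

For the comparator, use $w_\bc$ with the non-decreasing link $(v+\sigma^\circ(v))/2$. The bracket is now constant within each test and has absolute value at most $hq\le n^{-1/2}$. The remaining term is a constant multiple of $y$ and has mean zero. This proves~\eqref{eq:bprime}.

\subsection{A single ReLU}

Let $\sigma(v)=\max\{0,v\}=(v+|v|)/2$, and put $M'=q+1$, which is odd. In each test $(a,b)$, keep the formula for $\bx$, but draw $m\sim\nu_{M'}$ and set $y=(-1)^{m+1}$. Omit calibration, and give the other four structure tests equal probability.

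By~\eqref{eq:parts}, the linear part of $\sigma$ contributes nothing to the correlation. For $\omega\ne0$,
\[
\E[y\,\sigma(\ip{w}{\bx})]=\frac{|\omega|h}{8M'}\int_{-M'}^{M'}\chi(u)\operatorname{sgn}(u+s)\,du=\eta'A\,(1-\tau(s))\,\ind[|s|\le M'],
\]
where $\eta'=Wh/(4M')$. For $\omega=0$ the correlation is zero. Put $R_0=1-2\eta'$ and $\gamma=2\eta'\lambda$. Discarding the non-negative term $\sigma^2$, each test has risk at least $R_0+2\eta'(1-A+A\tau(s))$.

If $A<2/3$, then $X_{i,b}(\pi)\ge2\eta'/3\ge\gamma$. Otherwise, using~\eqref{eq:norm},
\begin{align*}
\frac{X_{i,b}(\pi)}{2\eta'}&\ge1-A+\frac A8\,\cE_i(\xi)+\lambda A\,\tau(\xi_i-b)\\
&\ge|1-A|+\frac{\cE_i(\xi)}{24}+\lambda\Big(\iota-|1-A|-\frac{\cE_i(\xi)}2\Big)\ \ge\ \lambda\iota+\frac{\cE_i(\xi)}{96}.
\end{align*}
This is~\eqref{eq:key} with a different normalization, so (a) and (c) follow as before.

Finally, $w_\bc$ has $A=1$ and integer shifts with $|s|\le q$. Its risk exceeds the lower bound above only by the discarded term, which is at most $h^2(2q+1)^2\le1/n$. This proves~\eqref{eq:bprime}.\qed

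\begin{thebibliography}{GROS24}\small
\bibitem[AAV18]{AAV18} A. Asadi, E. Abbe and S. Verd\'u. Chaining mutual information and tightening generalization bounds. \emph{NeurIPS}, 2018.
\bibitem[ADT12]{ADT12} R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. \emph{ICML}, 2012.
\bibitem[AHM15]{AHM15} O. Anava, E. Hazan and S. Mannor. Online learning for adversaries with memory: price of past mistakes. \emph{NeurIPS}, 2015.
\bibitem[AKST23]{AKST23} N. Agarwal, S. Kale, K. Singh and A. Thakurta. Improved differentially private and lazy online convex optimization. arXiv:2312.11534, 2023.
\bibitem[AT18]{AT18} J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. \emph{COLT}, 2018.
\bibitem[BDG17]{BDG17} J. Bri\"et, Z. Dvir and S. Gopi. Outlaw distributions and locally decodable codes. \emph{ITCS}, 2017.
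\bibitem[BDKP15]{BDKP15} S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. \emph{COLT}, 2015.
\bibitem[BS20]{BS20} K. Bhatia and K. Sridharan. Online learning with dynamics: A minimax perspective. arXiv:2012.01705, 2020.
\bibitem[CY24]{CY24} G. Cohen and T. Yankovitz. Asymptotically-good RLCCs with $(\log n)^{2+o(1)}$ queries. \emph{CCC}, 2024.
\bibitem[CYLK20]{CYLK20} L. Chen, Q. Yu, H. Lawrence and A. Karbasi. Minimax regret of switching-constrained online convex optimization: No phase transition. \emph{NeurIPS}, 2020.
\bibitem[Eld20]{Eld20} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probability Theory and Related Fields} 176, 2020.
\bibitem[EM21]{EM22} A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. arXiv:2109.00709, 2021.
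\bibitem[Gam21]{Gam21} D. Gamarnik. The overlap gap property: A topological barrier to optimizing over random structures. \emph{PNAS} 118, 2021.
\bibitem[GROS24]{GROS24} A. Gouverneur, B. Rodr\'iguez-G\'alvez, T. Oechtering and M. Skoglund. Chained information-theoretic bounds and tight regret rate for linear bandit problems. Preprint, 2024.
\bibitem[GVW10]{GVW10} S. Geulen, B. V\"ocking and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. \emph{COLT}, 2010.
\bibitem[KM24]{KM24} V. M. Kumar and G. Mon. Relaxed local correctability from local testing. \emph{STOC}, 2024.
\bibitem[KS09]{KS09} A. Kalai and R. Sastry. The Isotron algorithm: High-dimensional isotonic regression. \emph{COLT}, 2009.
\bibitem[KV05]{KV05} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences} 71, 2005.
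\bibitem[RST15]{RST15} A. Rakhlin, K. Sridharan and A. Tewari. Online learning via sequential complexities. \emph{JMLR} 16, 2015.
\bibitem[RV16]{RV16} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR} 17, 2016.
\bibitem[SK21]{SK21} U. Sherman and T. Koren. Lazy OCO: Online convex optimization on a switching budget. \emph{COLT}, 2021.
\bibitem[SN20]{SN20} A. S. Suggala and P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. \emph{ALT}, 2020.
\bibitem[Xu26]{Xu26} Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
\bibitem[Zin03]{Zin03} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\end{document}
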